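# Exact sublinear convergence rate analysis of Proximal-Tracking without calmness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Xiao proved that Proximal-Tracking converges linearly under strong convexity and calmness, and gave a strongly convex example with error of order $k^{-2}$. We determine exactly how slow the algorithm can be without calmness. For every admissible network and every step size, a nonincreasing sequence $(a_k)$ bounds the error from below on some strongly convex problem in $\mathbb R^n$ if and only if $\sum a_k<\infty$ when $n=1$, and if and only if $\sum a_k/\sqrt k<\infty$ when $n\ge2$. We also show that the last-iterate rate $O(k^{-1/2})$ needs no strongly convex agent. Quadratic growth of the aggregate cost suffices under a standard regularity condition on the constraints. For strongly monotone operators, in contrast, the worst-case order is $k^{-1/4}$.

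## 1. Introduction

In distributed consensus optimization, the agents of a network minimize the sum of their private costs by exchanging messages with their neighbors. When the costs are smooth and their sum is strongly convex, fixed-step methods such as EXTRA converge linearly [1, 2]. Nonsmooth costs and local constraints are harder to handle.

Proximal-Tracking, due to Falsone and Prandini [3], allows both and converges for every constant step size. Yuan and Xiao [4] established its linear rate when all local costs are strongly convex and a calmness condition holds. They also exhibited two scalar strongly convex costs for which the error decays like $k^{-2}$ [4, Remark 4]. This example raises a question: *which decay rates can occur under strong convexity alone?*

The best comparable estimates known to us are those of Davis and Yin [5] for Douglas–Rachford splitting and ADMM. With one strongly convex function, their Theorem 2.1 bounds the distance to the solution by $o(k^{-1/2})$ for the best iterate and by $o(k^{-1/4})$ for the last iterate. They ask whether the first rate holds for the whole sequence, and their faster sublinear last-iterate estimates restrict the step size. Closest in spirit is the work of Siegel and Wojtowytsch [6] on the possible energy decay of convex gradient flows. They use the finite length of trajectories to obtain a logarithmic gain in finite dimension. We borrow this idea, although Proximal-Tracking is not a descent method.

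In this paper, we answer the question by a necessary and sufficient condition (Theorem 10). The condition is independent of the network and of the step size, but it separates $n=1$ from $n\ge2$, which does not happen for gradient flows [6, Section 2.4]. We also prove the last-iterate rate $O(k^{-1/2})$ when only the aggregate problem has quadratic growth (Theorem 4). No local cost needs to be smooth or strongly convex for this result. Finally, we show that monotonicity, which drives the analysis in [4], cannot give a dimension-free rate better than $k^{-1/4}$ (Proposition 12).

Section 2 recalls the problem and the algorithm. Section 3 contains the upper bounds and Section 4 the slow examples. Section 5 gives a consequence for Augmented Lagrangian Tracking.

**Notation.** Bold letters denote vectors stacked over the agents. We write $\mathbb 1_N$ for the all-ones vector, $\mathcal I_Z$ for the indicator function of $Z$, and $x_+=\max\{x,0\}$. For any sequence, $\Delta x^k=x^k-x^{k-1}$ and $\Delta^2x^k=\Delta x^k-\Delta x^{k-1}$.

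## 2. Preliminaries

### 2.1. Problem formulation and assumptions

A network of $N\ge2$ agents solves

$$\min_z\ f(z):=\sum_{i=1}^Nf_i(z)\quad\text{s.t.}\quad z\in Z:=\bigcap_{i=1}^NZ_i. \tag{1}$$

Put $\phi_i:=f_i+\mathcal I_{Z_i}$ and $\phi(\mathbf z):=\sum_i\phi_i(z_i)$.

**Assumption 1.** Each $f_i:\mathbb R^n\to\mathbb R$ is convex and each $Z_i$ is closed and convex. There are $z^*$ and $q_i^*\in\partial\phi_i(z^*)$ with $\sum_iq_i^*=0$.

Thus $z^*$ solves (1). The multiplier $\mathbf q^*$ is also used in [4].

**Assumption 2.** The mixing matrix $\mathcal W\in\mathbb R^{N\times N}$ is symmetric, doubly stochastic and positive definite, and its graph is connected.

Assumptions 1 and 2 are in force throughout. Let $W:=\mathcal W\otimes I_n$, $P:=I-W$ and $\sigma:=1-\lambda_2(\mathcal W)>0$. If $\bar z$ is the mean of $z_1,\dots,z_N$, then $\|z_i-\bar z\|\le\|P\mathbf z\|/\sigma$.

### 2.2. Proximal-Tracking

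With step size $c>0$, the algorithm is

$$\mathbf z^k=W\mathbf z^{k-1}-c\mathbf g^k,\qquad \mathbf g^k=W\mathbf g^{k-1}+\Delta\mathbf q^k,\qquad \mathbf q^k\in\partial\phi(\mathbf z^k). \tag{2}$$

Our upper bounds allow any $\mathbf z^0$ and any $\mathbf g^0=\mathbf q^0$. Our examples use the initialization $\mathbf z^0=\mathbf g^0=\mathbf q^0=0$ of [4].

Let $\mathbf y^0:=-W\mathbf z^0-c\mathbf q^0$ and $\mathbf y^k:=\mathbf y^{k-1}+P\mathbf z^k$. Induction gives $P\mathbf y^k=c(W\mathbf g^k-\mathbf q^k)-PW\mathbf z^k$. This yields the EXTRA-type form of [4, Lemma 4],

$$\mathbf z^k+c\mathbf q^k=W^2\mathbf z^{k-1}-P\mathbf y^{k-1}.$$

In particular, $\mathbf x^k:=(\mathbf y^k,\mathbf z^k)$ is uniquely determined by $\mathbf x^{k-1}$.

### 2.3. Proximal point form of Proximal-Tracking

Define the convex function $\Phi(\mathbf z):=c\phi(\mathbf z)+\langle\mathbf z,PW\mathbf z\rangle$, and let $\mathbf s^k:=c\mathbf q^k+2PW\mathbf z^k$. Since $I-P^2=W^2+2PW$, the iteration is equivalent to

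$$\mathbf s^k=-P\mathbf y^k-W^2\Delta\mathbf z^k\in\partial\Phi(\mathbf z^k),\qquad \Delta\mathbf y^k=P\mathbf z^k. \tag{3}$$

This is Rockafellar's proximal method of multipliers [7] in the norm $\|\mathbf x\|_H^2:=\|\mathbf y\|^2+\|W\mathbf z\|^2$.

Let $\mathbf z^*:=\mathbb 1_N\otimes z^*$, choose $\mathbf y^*$ with $P\mathbf y^*=-c\mathbf q^*$, and put $\mathbf x^*:=(\mathbf y^*,\mathbf z^*)$. We write

$$\mathbf e^k:=\mathbf z^k-\mathbf z^*,\qquad \boldsymbol\xi^k:=W\mathbf e^k,\qquad R:=\|\mathbf x^0-\mathbf x^*\|_H,\qquad r_k:=\|\Delta\mathbf x^k\|_H.$$

Thus $r_k^2=\|P\mathbf z^k\|^2+\|\Delta\boldsymbol\xi^k\|^2$. By convexity, the following quantities are nonnegative for $k\ge1$:

$$D_k:=\Phi(\mathbf z^*)-\Phi(\mathbf z^k)+\langle\mathbf s^k,\mathbf e^k\rangle,\qquad \Psi_k:=\Phi(\mathbf z^k)-\Phi(\mathbf z^*)+\langle\mathbf y^*,P\mathbf z^k\rangle.$$

The next lemma collects standard proximal point estimates.

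**Lemma 1.** *The map $\mathbf x^{k-1}\mapsto\mathbf x^k$ is nonexpansive in $\|\cdot\|_H$, and*

$$\|\mathbf x^k-\mathbf x^*\|_H\le R,\qquad D_k+\Psi_k\le Rr_k,\qquad \sum_{k\ge1}(2D_k+r_k^2)\le R^2. \tag{4}$$

*Moreover, for $k\ge2$,*

$$r_{k-1}^2-r_k^2=\|\Delta^2\mathbf x^k\|_H^2+2\langle\Delta\mathbf s^k,\Delta\mathbf z^k\rangle\ge\|\Delta^2\boldsymbol\xi^k\|^2. \tag{5}$$

*Proof.* Let $\tilde{\mathbf x}^k$ be a second solution of (3), and let $\mathbf d^k:=\mathbf x^k-\tilde{\mathbf x}^k$. Then

$$0\le2\langle\mathbf s^k-\tilde{\mathbf s}^k,\mathbf z^k-\tilde{\mathbf z}^k\rangle=-2\langle\Delta\mathbf d^k,\mathbf d^k\rangle_H=\|\mathbf d^{k-1}\|_H^2-\|\mathbf d^k\|_H^2-\|\Delta\mathbf d^k\|_H^2.$$

This proves nonexpansiveness. For $\tilde{\mathbf x}^k=\mathbf x^*$, the first inner product equals $D_k+\Psi_k$, which gives (4). The choice $\tilde{\mathbf x}^k=\mathbf x^{k-1}$ gives (5). $\square$

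## 3. Convergence rate analysis

We begin with an inequality of Landau–Kolmogorov type, which converts a small error into a small residual. It requires only convexity.

**Lemma 2.** *For $1\le l<m$,*

$$(m-l)\,r_m^2\le D_l+4r_l\Big(\sum_{k=l}^m\|\mathbf e^k\|^2\Big)^{1/2}.$$

*Proof.* Let $k\ge2$. The subgradient inequality at $\mathbf z^{k-1}$ and (3) give

$$D_{k-1}-D_k\ge\langle\mathbf s^{k-1}-\mathbf s^k,\mathbf e^k\rangle=\|P\mathbf z^k\|^2+\langle\boldsymbol\xi^k,\Delta^2\boldsymbol\xi^k\rangle.$$

We also have the identity

$$\|\Delta\boldsymbol\xi^k\|^2=\langle\boldsymbol\xi^k,\Delta\boldsymbol\xi^k\rangle-\langle\boldsymbol\xi^{k-1},\Delta\boldsymbol\xi^{k-1}\rangle-\langle\boldsymbol\xi^{k-1},\Delta^2\boldsymbol\xi^k\rangle.$$

Summing both relations and using $D_m\ge0$, we obtain

$$\sum_{k=l+1}^mr_k^2\le D_l+\langle\boldsymbol\xi^m,\Delta\boldsymbol\xi^m\rangle-\langle\boldsymbol\xi^l,\Delta\boldsymbol\xi^l\rangle-\sum_{k=l+1}^m\langle\boldsymbol\xi^k+\boldsymbol\xi^{k-1},\Delta^2\boldsymbol\xi^k\rangle.$$

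By (5), $(r_k)$ is nonincreasing and $\sum_{k>l}\|\Delta^2\boldsymbol\xi^k\|^2\le r_l^2$. Put $E:=\sum_{k=l}^m\|\mathbf e^k\|^2$. In absolute value, each boundary inner product is at most $r_l\sqrt E$, and the last sum is at most $2r_l\sqrt E$. The left side is at least $(m-l)r_m^2$. $\square$

The first additional assumption does not depend on how $f$ is divided among the agents.

**Assumption 3.** For every bounded set $B\subset\mathbb R^n$ there are $\nu,\kappa>0$ such that

$$f(z)-f(z^*)\ge\nu\|z-z^*\|^2\ \text{ on }B\cap Z,\qquad \operatorname{dist}(z,Z)\le\kappa\max_i\operatorname{dist}(z,Z_i)\ \text{ on }B.$$

The first inequality holds if $f$ is strongly convex. The second holds if the $Z_i$ coincide, are polyhedral, or have a common relative interior point [8].

**Lemma 3.** *We have $|\phi(\mathbf z^k)-f(z^*)|=O(r_k)$. Under Assumption 3, there is also $C>0$ such that $\|\mathbf e^k\|^2\le Cr_k$ for all $k\ge1$.*

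*Proof.* By (4) and $\mathbf q^*\in\partial\phi(\mathbf z^*)$,

$$-\|\mathbf y^*\|r_k\le c\big(\phi(\mathbf z^k)-f(z^*)\big)\le\Psi_k-\langle\mathbf y^*,P\mathbf z^k\rangle\le(R+\|\mathbf y^*\|)r_k.$$

The iterates are bounded because $W\succ0$. Let $\hat z^k$ be the projection of the mean $\bar z^k$ onto $Z$. Since $z_i^k\in Z_i$, Assumption 3 gives $\|z_i^k-\hat z^k\|\le(1+\kappa)r_k/\sigma$. Finite convex functions are Lipschitz on bounded sets, so

$$\nu\|\hat z^k-z^*\|^2\le f(\hat z^k)-f(z^*)\le\phi(\mathbf z^k)-f(z^*)+O(r_k)=O(r_k).$$

Hence $\|\mathbf e^k\|^2=O(r_k+r_k^2)$, and $r_k\le R$. $\square$

With the general estimate $r_k\le R/\sqrt k$, Lemma 3 gives only $\|\mathbf e^k\|=O(k^{-1/4})$. Feeding it back into Lemma 2 doubles both exponents.

**Theorem 4.** *Suppose that Assumptions 1–3 hold. For every $c>0$, we have $r_k=O(1/k)$. Consequently,*

$$\|\mathbf z^k-\mathbf z^*\|=O(k^{-1/2}),\qquad \|P\mathbf z^k\|=O(k^{-1}),\qquad |\phi(\mathbf z^k)-f(z^*)|=O(k^{-1}).$$

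*Proof.* Put $\rho_k:=kr_k$. By (4), some $l\in\{k,\dots,2k-1\}$ satisfies $D_l\le R^2/(2k)$. Lemmas 2 and 3 with $m=4k$ give

$$2k\,r_{4k}^2\le\frac{R^2}{2k}+4r_k\sqrt{4Ckr_k},$$

that is,

$$\rho_{4k}^2\le4R^2+64\sqrt C\,\rho_k^{3/2}.$$

Choose $\bar\rho\ge R$ with $\bar\rho^2\ge4R^2+64\sqrt C\,\bar\rho^{3/2}$. Since $\rho_1\le R$, induction gives $\rho_{4^j}\le\bar\rho$ for all $j$. As $(r_k)$ is nonincreasing, $r_k\le4\bar\rho/k$. The remaining claims follow from Lemma 3 and $\|P\mathbf z^k\|\le r_k$. $\square$

We now replace Assumption 3 by a weakened form of the strong convexity assumption of [4]. The sets $Z_i$ need no regularity beyond Assumption 1.

**Assumption 4.** At least one local cost, say $f_1$, is $\mu$-strongly convex with $\mu>0$.

The kernel of $PW$ consists of the consensus vectors, so the form $c\mu\|z_1\|^2+2\langle\mathbf z,PW\mathbf z\rangle$ is positive definite. Hence $\Phi$ is $\gamma$-strongly convex for some $\gamma>0$. Following an idea of [5, Section 3.2], we add squared increments to a function value to obtain a monotone sequence. Define

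$$G_k:=\Phi(\mathbf z^*)-\Phi(\mathbf z^k)-\langle\mathbf y^k,P\mathbf z^k\rangle,\qquad V_k:=G_k+r_k^2/\gamma.$$

**Lemma 5.** *Under Assumption 4, the following hold.*

1. *$V_k\ge\frac\gamma4\|\mathbf e^k\|^2$ for $k\ge1$.*
2. *$V_{k-1}-V_k\ge r_k^2$ for $k\ge2$.*
3. *$V_k\le\Gamma/k$ for $k\ge1$, where $\Gamma:=(\frac12+\frac1\gamma)R^2$.*
4. *For $k\ge2$ and $m\ge1$,*

$$\|\mathbf y^k-\mathbf y^m\|^2-\|\mathbf y^{k-1}-\mathbf y^m\|^2\le2(V_m-V_k)+\tfrac2\gamma(V_{k-1}-V_k).$$

*Proof.* We have $G_k=D_k+\langle\boldsymbol\xi^k,\Delta\boldsymbol\xi^k\rangle\ge\frac\gamma2\|\mathbf e^k\|^2-\|\mathbf e^k\|r_k$. Young's inequality gives item 1.

Strong convexity at $\mathbf z^{k-1}$ and (3) yield

$$\begin{aligned}G_{k-1}-G_k&\ge\|P\mathbf z^k\|^2-\langle\Delta\boldsymbol\xi^{k-1},\Delta\boldsymbol\xi^k\rangle+\tfrac\gamma2\|\Delta\boldsymbol\xi^k\|^2\\&\ge\|P\mathbf z^k\|^2-\|\Delta\boldsymbol\xi^k\|^2-\tfrac1{2\gamma}\|\Delta^2\boldsymbol\xi^k\|^2.\end{aligned}$$

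By (5) and strong monotonicity,

$$(r_{k-1}^2-r_k^2)/\gamma\ge2\|\Delta\boldsymbol\xi^k\|^2+\tfrac1\gamma\|\Delta^2\boldsymbol\xi^k\|^2.$$

Adding these estimates proves item 2.

Next,

$$G_k=-\Psi_k-\langle\mathbf y^k-\mathbf y^*,\Delta\mathbf y^k\rangle\le\tfrac12\|\mathbf y^{k-1}-\mathbf y^*\|^2-\tfrac12\|\mathbf y^k-\mathbf y^*\|^2.$$

Together with (4), this gives $\sum_kV_k\le\Gamma$. Item 3 follows because $(V_k)$ is nonincreasing.

Finally, strong convexity at $\mathbf z^m$ and $\|W^2\Delta\mathbf z^m\|\le r_m$ give

$$\Phi(\mathbf z^k)\ge\Phi(\mathbf z^m)-\langle\mathbf y^m,P\mathbf z^k-P\mathbf z^m\rangle-\frac{r_m^2}{2\gamma}.$$

Therefore

$$\langle\mathbf y^k-\mathbf y^m,\Delta\mathbf y^k\rangle\le G_m-G_k+\frac{r_m^2}{2\gamma}\le V_m-V_k+\frac{r_k^2}{\gamma}.$$

The left side of item 4 is at most twice this inner product, so item 2 completes the proof. $\square$

A sequence $(Y_j)$ is *self-contracted* if $\|Y_j-Y_m\|\le\|Y_i-Y_m\|$ whenever $i\le j\le m$. We use the theorem of Daniilidis, David, Durand-Cartagena and Lemenant [9]: every bounded self-contracted sequence in a finite-dimensional Euclidean space satisfies $\sum_j\|Y_{j+1}-Y_j\|<\infty$.

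**Theorem 6.** *Suppose that Assumptions 1, 2 and 4 hold, and let $\varepsilon_k:=\sup_{j\ge k}\|\mathbf z^j-\mathbf z^*\|$. For every $c>0$,*

$$\sum_{k\ge1}\frac{\varepsilon_k}{\sqrt k}<\infty.$$

*If $n=1$, then $\sum_k\varepsilon_k<\infty$.*

*Proof.* *Step 1: a self-contracted sequence.* Let $m\ge j+1$. Apply item 4 of Lemma 5 with reference index $2^m$ and sum over $2^j<k\le2^{j+1}$. This gives

$$\|\mathbf y^{2^{j+1}}-\mathbf y^{2^m}\|^2+2^{j+1}(V_{2^{j+1}}-V_{2^m})\le\|\mathbf y^{2^j}-\mathbf y^{2^m}\|^2+\frac{2\Gamma}\gamma2^{-j}.$$

We absorb the last term in an extra coordinate. Let $\theta_j:=\theta_02^{-j/2}$, with $\theta_0\ge0$ chosen so that $(\theta_j-\theta_{j+1})^2=\frac{2\Gamma}\gamma2^{-j}$. Since

$$(\theta_j-\theta_m)^2\ge(\theta_{j+1}-\theta_m)^2+(\theta_j-\theta_{j+1})^2,$$

the points $Y_j:=(\mathbf y^{2^j},\theta_j)$ satisfy

$$\|Y_{j+1}-Y_m\|^2+2^{j+1}(V_{2^{j+1}}-V_{2^m})\le\|Y_j-Y_m\|^2. \tag{6}$$

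Thus $(Y_j)$ is bounded and self-contracted, so it has finite length.

*Step 2: summability.* Taking $m=j+2$ in (6) shows that the numbers $d_j:=\big(2^j(V_{2^j}-V_{2^{j+1}})\big)^{1/2}$ are summable. Since $V_k\to0$,

$$\sum_j\sqrt{2^jV_{2^j}}\le\sum_j\sum_{i\ge j}2^{(j-i)/2}d_i<\infty. \tag{7}$$

Items 1 and 2 of Lemma 5 give $\varepsilon_k\le2\sqrt{V_k/\gamma}$, and the first claim follows by Cauchy condensation. Item 2 also gives $2^jr_{2^{j+1}}^2\le V_{2^j}$, so (7) implies $\sum_kr_k<\infty$.

*Step 3: the scalar case.* Let $n=1$. Summing the components of (3) gives

$$c\Big|\sum_i(q_i^k-q_i^*)\Big|\le\sqrt N\,r_k.$$

Suppose that the $e_i^k$ are all positive or all negative. By monotonicity, the terms $q_i^k-q_i^*$ cannot cancel, so $c\mu|e_1^k|\le\sqrt N\,r_k$. Otherwise, $\min_ie_i^k\le0\le\max_ie_i^k$. In both cases, $|e_i^k-e_j^k|\le2r_k/\sigma$ implies $\|\mathbf e^k\|=O(r_k)$. Since $(r_k)$ is nonincreasing and summable, $\sum_k\varepsilon_k<\infty$. $\square$

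## 4. Sharpness of the convergence rates

Fix $\mathcal W$, $c>0$ and $\mu>0$, and put $\mathcal P:=I_N-\mathcal W$. In all the examples, $Z_i=\mathbb R^n$ and the initialization is zero. We prescribe a trajectory and then build costs that generate it.

The first lemma lets us work on an arbitrary network. It is a signed version of matrix scaling [10].

**Lemma 7.** *There is $v\in\mathbb R^N$ with $v_1<0<v_2$ and $v_i(\mathcal P^2v)_i=1$ for all $i$. In particular, $\sum_i1/v_i=0$.*

*Proof.* Consider $\frac12\|\mathcal Pv\|^2-\sum_i\log|v_i|$ on the orthant $\{v_1<0,\ v_2,\dots,v_N>0\}$. The closure of this orthant meets $\ker\mathcal P$ only at $0$. Hence the function tends to $+\infty$ both at the boundary and at infinity. Its minimizer satisfies $(\mathcal P^2v)_i=1/v_i$, and $\mathbb 1_N^\top\mathcal P=0$ gives the last claim. $\square$

Put $\alpha_i:=2v_i(\mathcal P\mathcal Wv)_i$ and $\beta_i:=v_i(\mathcal W^2v)_i$. For a trajectory of the form

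$$z_i^k=(t_k-t_0,\ v_iu_k),\qquad y_i^k=\big(0,\ (\mathcal Pv)_iU_k\big),\qquad U_k:=\sum_{j=1}^ku_j, \tag{8}$$

relation (3) holds exactly when the subgradients are

$$q_i^k=-\frac1c\Big(\Delta t_k,\ \frac{U_k+\alpha_iu_k+\beta_i\Delta u_k}{v_i}\Big). \tag{9}$$

We next replace a given rate by a regular majorant.

**Lemma 8.** *Let $(a_k)_{k\ge1}$ be positive and nonincreasing, and suppose that one of the series $\sum a_k$, $\sum a_k/\sqrt k$, $\sum a_k^2$ converges. For each $M=2^{m_0}\ge4$ there is a nonincreasing sequence $(t_k)_{k\ge0}$, constant for $k\le M$, for which the same series converges and $t_k\ge a_k$ for $k\ge1$. Moreover, with an absolute constant $C_0\ge1$,*

$$|\Delta t_k|\le C_0t_k/k,\qquad |\Delta^2t_k|\le C_0t_k/k^2\qquad(k>M). \tag{10}$$

*Proof.* Let $\chi(x):=1/(1+(x-1)_+^2)$. Put $b_{m_0}:=a_1$ and $b_m:=a_{2^{m-1}}$ for $m>m_0$, and define

$$t_k:=\sum_{m\ge m_0}b_m\,\chi(k/2^m).$$

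The series converges because $a_k=O(k^{-1/2})$. Since $\chi=1$ on $[0,1]$, the sequence is constant for $k\le M$ and dominates $(a_k)$. The function $\chi'$ is Lipschitz, and $x|\chi'|/\chi$ and $x^2|\chi''|/\chi$ are bounded. This gives (10) term by term.

For $p\in\{\frac12,1\}$, the bound $\chi(x)=O(\min\{1,x^{-2}\})$ gives

$$2^{pj}t_{2^j}=O\Big(\sum_m2^{-|j-m|/2}\,2^{pm}b_m\Big).$$

By condensation, the three convergence conditions are $(2^ja_{2^j})\in\ell^1$, $(2^{j/2}a_{2^j})\in\ell^1$ and $(2^{j/2}a_{2^j})\in\ell^2$. Young's convolution inequality transfers each of them to $(t_k)$. $\square$

**Lemma 9.** *Let $(t_k)$ be as in Lemma 8, with $M$ sufficiently large in terms of $\mathcal W,c,\mu$. Let $(w_k)_{k\ge1}$ be positive and constant for $k\le M$, with $1\le w_{k-1}/w_k\le1+C_0/M$. Put $u_0:=0$ and $u_k:=w_kt_k$ for $k\ge1$, and suppose that $\sum_ku_k<\infty$.*

1. *There are $\mu$-strongly convex costs on $\mathbb R$ for which $z_i^k=v_iu_k$ and $z^*=0$.*
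2. *Let $\mu_0\in\{0,\mu\}$ and $\tau_k:=c\mu_0t_k+\Delta t_k$. Suppose that*

$$|\Delta\tau_k|\le\tfrac12w_k^2t_k\qquad(k>M). \tag{11}$$

*Then there are costs on $\mathbb R^2$, with each $f_i(t,u)-\frac{\mu_0}2t^2-\frac\mu2u^2$ convex, for which the iterates are (8) and $z^*=(-t_0,0)$.*

*Proof.* We prove item 2. Deleting the first coordinate throughout proves item 1, and (11) is then not needed. Fix an agent $i$ and, for $k\ge1$, set

$$p_k:=(t_k,u_k),\qquad \pi_k:=-U_k-(\alpha_i+c\mu v_i^2)u_k-\beta_i\Delta u_k.$$

*Step 1: ordering the slopes.* For $k\ge2$ we have $1\le u_{k-1}/u_k\le(1+C_0/M)^2$. Hence, for $M$ large,

$$\pi_{l-1}-\pi_l=u_l+(\alpha_i+c\mu v_i^2)\Delta u_l+\beta_i\Delta^2u_l\ge\tfrac12u_l\qquad(l>M). \tag{12}$$

Also, $\pi_l-\pi_M$ equals $(M-l)u_1$ for $2\le l<M$ and equals $(M-1-\beta_i)u_1$ for $l=1$. Thus $\pi_l\ge\pi_M$ for all $l<M$, again for $M$ large.

Since $(t_k)$ and $(w_k)$ are positive and nonincreasing,

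$$|u_k-u_l|\ge w_l\,|t_k-t_l|\qquad(k,l\ge1). \tag{13}$$

*Step 2: convex interpolation.* Let $h_l$ be the affine function with gradient $(-\tau_l,\pi_l)$, normalized by $h_1(p_1)=0$ and $h_l(p_l)=h_{l-1}(p_l)$. For $l>M$,

$$h_{l-1}(p_k)-h_l(p_k)=\Delta\tau_l\,(t_k-t_l)+(\pi_{l-1}-\pi_l)(u_k-u_l).$$

By (11)–(13), the second term dominates the first in absolute value. The difference is therefore nonnegative for $k\le l$ and nonpositive for $k\ge l$. It follows that $h_k(p_k)=\max_{l\ge M}h_l(p_k)$ for $k\ge M$.

For $l<M$, we have $p_l=p_M$ and $\tau_l=\tau_M$. Hence

$$h_l(p_k)-h_M(p_k)=(\pi_l-\pi_M)(u_k-u_M)\le0,$$

with equality if $k\le M$.

Thus the convex function $h:=\sup_lh_l$ satisfies $h(p_k)=h_k(p_k)$, and so $(-\tau_k,\pi_k)\in\partial h(p_k)$, for every $k\ge1$. The slopes are bounded because $\sum u_k<\infty$. Therefore $h$ is finite everywhere.

*Step 3: the costs.* Define

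$$f_i(t,u):=\frac{\mu_0}2(t+t_0)^2+\frac\mu2u^2+\frac1c\,h\Big(t+t_0,\frac u{v_i}\Big).$$

The vector (9) belongs to $\partial f_i(z_i^k)$, and (8) starts at $\mathbf x^0=0$. Hence (8) is the sequence generated by the algorithm.

As $k\to\infty$, we have $z_i^k\to z^*=(-t_0,0)$ and $q_i^k\to q_i^*:=(0,-U_\infty/(cv_i))$. The graph of $\partial f_i$ is closed, and $\sum_iq_i^*=0$ by Lemma 7. So Assumption 1 holds at $z^*$. $\square$

We can now answer the question of the introduction.

**Theorem 10.** *Fix $n\ge1$, $c>0$, $\mu>0$ and a matrix $\mathcal W$ satisfying Assumption 2. For a positive nonincreasing sequence $(a_k)$, the following are equivalent.*

1. *Some problem in $\mathbb R^n$ satisfying Assumptions 1 and 4 has $\sup_{j\ge k}\|\mathbf z^j-\mathbf z^*\|\ge a_k$ for all $k\ge1$.*
2. *Some unconstrained problem in $\mathbb R^n$, with every $f_i$ $\mu$-strongly convex and with zero initialization, has $\|\mathbf z^k-\mathbf z^*\|\ge a_k$ for all $k\ge1$.*
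3. *The sequence satisfies*

$$\sum_ka_k<\infty\quad\text{if }n=1,\qquad\qquad \sum_k\frac{a_k}{\sqrt k}<\infty\quad\text{if }n\ge2.$$

*Proof.* Item 2 implies item 1, and item 1 implies item 3 by Theorem 6. Assume item 3 and take $(t_k)$ from Lemma 8.

If $n=1$, apply item 1 of Lemma 9 with $w_k=1/\|v\|$. Then $\|\mathbf z^k-\mathbf z^*\|=t_k\ge a_k$.

If $n=2$, take $\mu_0=\mu$ and $w_k=\Lambda/\sqrt{\max\{k,M\}}$. Then $\sum u_k<\infty$. By (10), $|\Delta\tau_k|\le C_0(c\mu+1)t_k/k$ for $k>M$, so (11) holds for $\Lambda^2=2C_0(c\mu+1)$. Item 2 of Lemma 9 gives $\|\mathbf z^k-\mathbf z^*\|\ge t_k\ge a_k$.

If $n>2$, add $\frac\mu2\|\cdot\|^2$ in the remaining coordinates, which stay at zero. $\square$

Strictly slower rates occur when the sum is strongly convex but no single cost is required to be.

**Proposition 11.** *Let $n\ge2$, and let $(a_k)$ be positive and nonincreasing with $\sum a_k^2<\infty$. There is an unconstrained problem with convex $f_i$ and $\mu$-strongly convex $f$ such that $\|\mathbf z^k-\mathbf z^*\|\ge a_k$ for all $k\ge1$.*

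*Proof.* It suffices to take $n=2$. Apply item 2 of Lemma 9 with $\mu_0=0$ and

$$w_k=t_k+\frac{\sqrt{2C_0}}{\max\{k,M\}}.$$

The ratio condition and (11) follow from (10), and $\sum u_k<\infty$ by the Cauchy–Schwarz inequality.

Now add $\frac\mu2\big((t+t_0)^2-u/v_i\big)_+$ to $f_i$. Since $u_k\ge t_k^2$, this nonnegative convex term vanishes at $z^*$ and at $z_i^k$ for every $k\ge1$. It has zero as a subgradient there, so the trajectory and the solution are unchanged.

Write $s=t+t_0$. Because $v_1<0<v_2$,

$$\Big(s^2-\frac u{v_1}\Big)_++\Big(s^2-\frac u{v_2}\Big)_+-s^2=\max\Big\{-\frac u{v_1},\ -\frac u{v_2},\ s^2-\frac u{v_1}-\frac u{v_2}\Big\},$$

and the right side is convex. Hence the new aggregate cost is $\mu$-strongly convex. $\square$

Iteration (2) also makes sense with maximal $\mu$-strongly monotone operators $T_i$ in place of $\partial\phi_i$. The identity in the proof of Lemma 1 then gives $c\mu\|\mathbf e^k\|^2\le Rr_k\le R^2/\sqrt k$. In this larger class, the resulting exponent is exact.

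**Proposition 12.** *There is $c_0>0$, depending only on $\mathcal W,c,\mu$, with the following property. For every large $K$, there are $n$ and maximal $\mu$-strongly monotone operators $T_i$ on $\mathbb R^n$, admitting a solution $\mathbf x^*\ne0$, such that*

$$\|\mathbf z^K-\mathbf z^*\|\ge c_0RK^{-1/4}.$$

*Proof.* Regard $L^2([-1,1],d\theta/2;\mathbb C)$ as a real Hilbert space. Let $J$ be multiplication by $\mathrm i\theta$, and let $\Pi\eta:=\langle1,\eta\rangle1$. Put

$$\omega:=K^{-1/2},\qquad C_1:=\max_i(1+|\alpha_i|+|\beta_i|+c\mu v_i^2),\qquad C_2:=18C_1+9,$$

$$\epsilon:=e^{-C_2}/12,\qquad \delta:=\sqrt{\epsilon/(1+c\mu)},\qquad B:=\omega(J+\epsilon\Pi)+9C_1\omega^2I.$$

For large $K$, we have $\|B\|\le3\omega\le1$.

*Step 1: a monotone trajectory.* For a unit vector $\eta_0$, let

$$\eta_k:=(I+B)^{-k}\eta_0,\qquad u_k:=-B\eta_k,\qquad t_k:=\delta\sqrt\omega\,\langle1,\eta_k\rangle.$$

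Then $U_k=\eta_k-\eta_0$, $\Delta u_k=B^2\eta_k$ and $\Delta t_k=-\delta\sqrt\omega\langle1,B\eta_k\rangle$. Thus (8) and (9), now with vector-valued $u_k$, express $(z_i^k,q_i^k)$ as an affine function of $\eta_k$. Its value at $0$ is a solution pair $(z^*,q_i^*)$, with $0<R\le\|v\|+\sqrt N$.

If two arguments of this function differ by $\eta$, the difference $(z,q)$ of their values satisfies

$$c\langle q-\mu z,z\rangle\ge\langle B\eta,\eta\rangle-(1+c\mu)\delta^2\omega\langle1,\eta\rangle^2-C_1\|B\eta\|^2\ge0.$$

The pairs for $1\le k\le K$ and the solution pair lie in a finite-dimensional space. In that space, extend the corresponding monotone set of pairs $(z_i,q_i-\mu z_i)$ to a maximal monotone operator, and add $\mu I$ to obtain $T_i$.

The prescribed trajectory starts within $O(\omega)$ of $0$. By nonexpansiveness, the trajectory started at $0$ satisfies

$$\|\mathbf z^K-\mathbf z^*\|\ge|t_K|-O(\omega). \tag{14}$$

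*Step 2: the choice of $\eta_0$.* Let $\psi_k:=(I+B^\top)^{-k}1$ and take $\eta_0:=\psi_K/\|\psi_K\|$. Then $t_K=\delta\sqrt\omega\|\psi_K\|$. From $\psi_{k-1}=\psi_k+B^\top\psi_k$ we get

$$\|\psi_{k-1}\|^2\le(1+C_2\omega^2)\|\psi_k\|^2+2\epsilon\omega\langle1,\psi_k\rangle^2.$$

Iterating gives

$$e^{-C_2}\le\|\psi_K\|^2+2\epsilon\omega\sum_{k=1}^K\langle1,\psi_k\rangle^2. \tag{15}$$

Let $\hat\psi_k$ be defined like $\psi_k$ but with $\epsilon=0$, and put $\zeta_k:=\psi_k-\hat\psi_k$. Subtracting the two recursions and pairing with $\zeta_k$ yields

$$2\epsilon\omega\langle1,\psi_k\rangle\langle1,\zeta_k\rangle\le\|\zeta_{k-1}\|^2-\|\zeta_k\|^2.$$

Since $\zeta_0=0$, summation and the Cauchy–Schwarz inequality give $\sum_{k=1}^K\langle1,\psi_k\rangle^2\le\sum_{k=1}^K\langle1,\hat\psi_k\rangle^2$. Direct integration shows that

$$|\langle1,\hat\psi_k\rangle|\le\frac12\Big|\int_{-1}^1(1+9C_1\omega^2-\mathrm i\omega\theta)^{-k}\,d\theta\Big|\le\min\Big\{1,\frac1{\omega(k-1)}\Big\}.$$

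Hence $\omega\sum_{k=1}^K\langle1,\psi_k\rangle^2\le3$, and (15) gives $\|\psi_K\|^2\ge e^{-C_2}/2$. The claim follows from (14). $\square$

**Remark 1.** The thresholds in Theorem 10 are visible on a logarithmic scale. The error can stay above $k^{-1}\log^{-p}(k+1)$ for $n=1$, or above $k^{-1/2}\log^{-p}(k+1)$ for $n\ge2$, exactly when $p>1$. It makes no difference whether one agent or all agents are strongly convex.

**Remark 2.** When only the sum is strongly convex and $n\ge2$, Proposition 11 allows every $p>1/2$. Thus the exponent $1/2$ in Theorem 4 is optimal, and the conclusion of Theorem 6 can fail under Assumption 3. We do not determine the exact class of rates under Assumption 3. It contains all nonincreasing square-summable sequences, and its members are $O(k^{-1/2})$.

## 5. Augmented Lagrangian Tracking

Augmented Lagrangian Tracking [11] applies Proximal-Tracking to the dual of a constraint-coupled problem. We consider equality constraints:

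$$F^*:=\min\Big\{\sum_iF_i(x_i):\ \sum_i(A_ix_i-b_i)=0,\ x_i\in X_i\Big\}.$$

Here each $F_i$ is finite and convex, each $X_i$ is compact and convex, and the problem is feasible. The iteration is that of Tracking-ADMM [12]. Starting from $d_i^0=A_ix_i^0-b_i$, it reads

$$\begin{aligned}x_i^k&\in\operatorname*{arg\,min}_{x\in X_i}\Big\{F_i(x)+\langle(W\boldsymbol\lambda^{k-1})_i,A_ix\rangle+\tfrac c2\|A_i(x-x_i^{k-1})+(W\mathbf d^{k-1})_i\|^2\Big\},\\ d_i^k&=(W\mathbf d^{k-1})_i+A_i\Delta x_i^k,\qquad \boldsymbol\lambda^k=W\boldsymbol\lambda^{k-1}+c\,\mathbf d^k.\end{aligned}$$

Let $f_i(\lambda):=\max_{x\in X_i}\{\langle\lambda,b_i-A_ix\rangle-F_i(x)\}$. These functions are Lipschitz, so none of them is strongly convex on the whole space. Theorem 4 applies nevertheless.

**Corollary 13.** *Let Assumption 2 hold. Suppose that $f=\sum_if_i$ satisfies $f(\lambda)-f(\lambda^*)\ge\nu\|\lambda-\lambda^*\|^2$ near some $\lambda^*$, with $\nu>0$. Then, for every $c>0$,*

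$$\Big\|\sum_i(A_ix_i^k-b_i)\Big\|+\Big|\sum_iF_i(x_i^k)-F^*\Big|=O(1/k).$$

*Proof.* The optimality condition for $x_i^k$ shows that it attains the maximum defining $f_i(\lambda_i^k)$. Hence (2) holds with $\mathbf z^k=\boldsymbol\lambda^k$, $\mathbf g^k=-\mathbf d^k$ and $q_i^k=b_i-A_ix_i^k$. Assumption 1 follows from the subdifferential sum rule. Assumption 3 holds because convexity extends local quadratic growth to bounded sets. Thus $r_k=O(1/k)$ by Theorem 4.

Summing the components of (3) gives $\|\sum_iq_i^k\|\le\sqrt N\,r_k/c$. By the minimax theorem, $F^*=-f(\lambda^*)$, so

$$\sum_iF_i(x_i^k)-F^*=\big[\phi(\mathbf z^*)-\phi(\mathbf z^k)+\langle\mathbf q^k,\mathbf e^k\rangle\big]+\Big\langle\lambda^*,\sum_iq_i^k\Big\rangle.$$

The bracket lies in $[0,D_k/c]$, and $D_k\le Rr_k$ by (4). $\square$
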